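# Nearly Tight Round Complexity of Private Convex Federated Learning under Hellinger Divergence of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hellinger distance is often used to measure how far the clients in federated learning (FL) are from IID. We determine what such a measurement implies about communication. Suppose that the Hellinger divergence of order $p$ between the pooled distribution and a client's distribution averages at most $\rho\le1$. The orders $1/2$, $1$ and $2$ correspond to the squared Hellinger distance, the Kullback–Leibler (KL) divergence and the $\chi^2$ divergence. For smooth convex losses with condition number $\kappa$ and sufficiently large polynomial sample sizes, the optimal number of rounds under record-level differential privacy is $(1+\rho\kappa)^{1/2}$ for $p\le1$ and $(1+\rho\kappa)^{1/(p+2)}$ for $p>1$, up to logarithms. For nonsmooth convex losses whose Lipschitz constants have a bounded second moment, the same law holds at accuracy $\alpha$ with $\kappa=\alpha^{-2}$. The algorithm needs no public data and no knowledge of density ratios. The lower bound covers all private protocols, with unlimited computation and message length. It assumes polynomially large dimension, inverse-polynomial $\delta$ and an unrestricted record space.

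**Keywords:** federated learning; Hellinger divergence; differential privacy; non-IID data; round complexity

**MSC:** 68P27; 68Q11; 90C25

## 1. Introduction

In federated learning (FL), clients train a common model by exchanging messages with a parameter server (PS) [1]. Communication rounds are expensive, the messages must protect individual records, and the clients' distributions differ. Tan, Wu and Tao [2] address these difficulties together. Their algorithm adds noise for differential privacy (DP) and weights each client by the Hellinger distance between its label distribution and the balanced one. Their convergence bound, however, does not identify how this distance affects the number of rounds that are needed. This leaves a basic question: how much communication can statistical closeness of the clients save?

Existing theory mostly measures closeness through the risks. If the local Hessians are within $\delta_H$ of the global Hessian and the risk is $\mu$-strongly convex, about $\sqrt{\delta_H/\mu}$ rounds suffice [3]; see also [4–7]. This rate is optimal among methods satisfying a span condition [8]. A divergence bound $\rho$ guarantees only $\delta_H=O(\sqrt\rho)$ for $1$-smooth losses, so these results give $\rho^{1/4}\kappa^{1/2}$ rounds, where $\kappa=1/\mu$. For a shift of constant size, this is the rate of accelerated gradient descent.

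For private FL with an untrusted PS [9], Gao et al. [10] reach accuracy $\alpha$ with a nearly optimal number of records. They use about $\alpha^{-1/2}$ rounds for smooth losses and $\alpha^{-1}$ rounds for nonsmooth losses. The round lower bounds in [8,11,12] either restrict the form of the algorithm or concern one round.

We show that closeness of distributions changes the exponent of $\kappa$. Our contributions, for convex losses on a ball with full client participation, are the following:

(1) We give a purely private algorithm attaining the rates in Table 1 with polynomially many records. The shift may affect labels, features or both (Theorem 2).

(2) We prove matching lower bounds for all $(\varepsilon,\delta)$-private protocols, in polynomial dimension and with inverse-polynomial $\delta$. They hold even if every pair of clients is close (Theorem 3).

(3) For smooth losses and $p>1$, we show that methods accessing only the local risks and their gradients have optimal exponent $1/(p+1)$. Reweighting individual records is therefore strictly more powerful than reweighting the clients' risks (Theorem 4).

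**Table 1.** Optimal number of rounds, up to logarithms, for $\rho\le1$ and polynomial sample sizes. Entries below one are read as one.

| Divergence at most $\rho$ | Smooth (Assumption 1) | Nonsmooth (Assumption 2) |
|---|---|---|
| Order $p\le1$ (squared Hellinger, KL) | $(\rho\kappa)^{1/2}$ | $\sqrt\rho/\alpha$ |
| Order $2$ ($\chi^2$) | $(\rho\kappa)^{1/4}$ | $\rho^{1/4}/\sqrt\alpha$ |
| Order $p>1$ | $(\rho\kappa)^{1/(p+2)}$ | $(\rho/\alpha^2)^{1/(p+2)}$ |

Section 2 fixes the setting, and Section 3 describes the algorithm. Sections 4 and 5 treat privacy and convergence, and Section 6 proves the lower bounds. Section 7 discusses related techniques and limitations, and Section 8 concludes.

## 2. Preliminary

This section defines the learning problem, the protocols and the measure of heterogeneity. Constants $c,C$, constants in $O(\cdot)$ and degrees of polynomials may depend on $p$ only.

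### 2.1. Federated Learning

There are $K\ge2$ clients, and client $k$ holds $n$ independent records from an unknown distribution $P_k$. Put $P=K^{-1}\sum_kP_k$, and write $\nu[g]=\int g\,d\nu$. On the unit ball $W\subset\mathbb R^d$, define

$$F_k(w)=P_k[\ell(w;\cdot)],\qquad F=\frac1K\sum_kF_k,\qquad w^*\in\arg\min_WF .$$

We normalize $\ell(0;z)=0$. A protocol *solves* an instance to accuracy $\alpha\in(0,1/2]$ if its output $\hat w\in W$ satisfies $F(\hat w)-F(w^*)\le\alpha$ with probability at least $2/3$. We use one of two assumptions.

**Assumption 1 (smooth case).** *Each $\ell(\cdot;z)$ is convex on $W$, with a $1$-Lipschitz gradient of norm at most $1$. The risk $F$ is $\mu$-strongly convex, where $0\le\mu\le1$. Set $\kappa=1/\max\{\mu,\alpha\}$.*

**Assumption 2 (nonsmooth case).** *Each $\ell(\cdot;z)$ is convex and $L_z$-Lipschitz on $W$, and $P[L_z^2]\le1$. Set $\kappa=\alpha^{-2}$.*

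The Bregman divergence $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$ satisfies

$$\langle\nabla f(x')-\nabla f(x),u-x'\rangle=D_f(u,x)-D_f(u,x')-D_f(x',x).\tag{1}$$

### 2.2. Differential Privacy

In one round, all clients send a message simultaneously, and the PS then broadcasts a message. A client's message may depend arbitrarily on its records, its private coins and all earlier messages. The PS holds no data. The transcript $\Pi$ consists of all messages and the output.

**Definition 1.** *A protocol is $(\varepsilon,\delta)$-private if, for any two collections of datasets $D,D'$ differing in one record of one client and any event $S$,*

$$\Pr[\Pi(D)\in S]\le e^\varepsilon\Pr[\Pi(D')\in S]+\delta .$$

Thus the PS is not trusted. Throughout, $0<\varepsilon\le1$.

### 2.3. Measuring Non-IID Data

The Hellinger divergence of order $p>0$ [13] is

$$\mathcal H_p(P\|P')=\frac{\int(dP)^p(dP')^{1-p}-1}{p-1},\qquad \mathcal H_1=\mathrm{KL}.$$

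It is a monotone function of the Rényi divergence of order $p$, and $\mathcal H_2=\chi^2$. Under pure label skew with balanced pooled labels, $\mathcal H_{1/2}(P\|P_k)$ is twice the square of the population version of the distance in [2].

**Assumption 3.** $K^{-1}\sum_k\mathcal H_p(P\|P_k)\le\rho$.

The protocol knows $p$, $\rho$ and $\mu$. Let $r_k=dP/dP_k$, with $r_k=\infty$ on the singular part, and set

$$\gamma=\frac12\quad(p\le1),\qquad\gamma=\frac1{p+2}\quad(p>1).$$

**Lemma 1.** *For $b\ge2$, we have $P(r_k>b)\le C_p\,\mathcal H_p(P\|P_k)\,b^{-(p-1)_+}$.*

**Proof of Lemma 1.** The divergence $\mathcal H_p$ is the $f$-divergence of $f(r)=(r^p-1-p(r-1))/(p-1)$, with $f(r)=r\log r-r+1$ at $p=1$. This function is convex and nonnegative, and it vanishes only at $1$. It satisfies $f(r)\ge c\,r^{\max\{p,1\}}$ for $r\ge2$. Integrate over $\{r_k>b\}$, charging the singular part at the slope of $f$ at infinity. □

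## 3. System Model

We describe the algorithm under Assumption 1 with $\mu>0$. Section 5 reduces the other cases to this one.

Fix $2\le\beta\le\Lambda$ and $\lambda\ge\mu$, and put

$$\tau=\sqrt{\mu/\lambda},\qquad T=\lceil2(\beta+1/\tau)\rceil .$$

In each epoch a random client $k$ acts as *leader*. The epoch consists of $T$ momentum steps, each of which approximately minimizes

$$G_t(x)=F(x)+\beta D_{F_k}(x,x_t)+\frac\lambda2\|x-y_t\|^2,\qquad y_t=x_t+\frac{x_t-x_{t-1}}{1+\tau}.\tag{2}$$

Apart from affine and quadratic terms, $G_t$ is the risk under the measure $P+\beta P_k$. This measure is within a factor of two of $\beta P_k$ wherever $r_k\le\beta$. The leader therefore has to learn only about the small tail $\{r_k>\beta\}$.

To do so, it maintains a weight function $\omega$ on records and uses the preconditioner

$$M(x)=P_k[\omega\,\ell(x;\cdot)]+\frac\lambda2\|x\|^2 .$$

A *mirror step* for $G$ from $u_j$, with tolerance $\xi$, produces $u_{j+1}\in W$ such that

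$$\langle\nabla G(u_j)+8\nabla M(u_{j+1})-8\nabla M(u_j),\,u-u_{j+1}\rangle\ge-\xi\quad\text{for all }u\in W.\tag{3}$$

This takes two rounds: the leader announces $u_j$, and the clients return estimates of their risks and gradients there. The remaining work is local to the leader.

The weights are corrected using

$$g_{uv}(z)=\frac{2D_{\ell(\cdot;z)}(u,v)}{\|u-v\|^2}\in[0,1].$$

The function $\omega$ is stored as its list of corrections, so it can be evaluated on fresh records.

**Algorithm 1: Damped momentum with record reweighting**

```
Input: β, Λ, λ, number of epochs I, number of mirror steps J, tolerance ξ
w ← 0
for I epochs do
    draw the leader k uniformly;  ω ← β;  x_{-1} ← w;  x_0 ← w
    for t = 0, ..., T-1 do  x_{t+1} ← Solve(G_t, x_t)
    w ← x_t for a uniformly random t in {1, ..., T}
return w

def Solve(G, u_0):
    repeat                                                    // one pass
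        take J mirror steps, obtaining u_1, ..., u_J
        for all u, v in {u_0, ..., u_J}, compute estimates
            d_G(u,v) of D_G(u,v) and d_M(u,v) of D_M(u,v), each within ξ
        if some pair has d_G > 8 d_M + 9ξ:       ω ← min{Λ, ω·exp(g_uv)}
        else if some pair has d_M > 8 d_G + 9ξ:  ω ← ω·exp(-g_uv)
        else return u_J
```

The weights persist throughout an epoch. Each message contains $O(d)$ numbers.

## 4. Privacy Analysis

We first show how to run the algorithm privately. We then bound the information that any private protocol can reveal.

### 4.1. Sensitivity and Total Privacy Loss

Algorithm 1 accesses the distributions only through expectations, so the standard private simulation of statistical queries applies [14].

**Theorem 1.** *Suppose that each client $k$ uses its data only to estimate at most $Q$ adaptively chosen expectations $P_k[g]$, with $|g|\le Q$, to within $1/Q$. If $n\ge CQ^5\log(2KQ)/\varepsilon$, there is an $(\varepsilon,0)$-private implementation with the same rounds. All of its estimates are accurate with probability at least $0.9$.*

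**Proof of Theorem 1.** Answer each query by the mean over a fresh batch of $b=\lfloor n/Q\rfloor$ records, plus Laplace noise of scale $2Q/(b\varepsilon)$. A record affects one mean, whose sensitivity is $2Q/b$. Everything else depends on that record only through the noisy answer, which proves privacy. Hoeffding's inequality, the Laplace tail bound and a union bound over $KQ$ queries give accuracy. □

### 4.2. Information in a Private Transcript

**Lemma 2.** *Suppose that the $i$th record of a client is a function of $(X_i,Y_i)$, where $X_i\in\{0,1\}^b$. Suppose that all $X_i$, all $Y_i$ and the other clients' data are independent. Then every $(\varepsilon,\delta)$-private protocol satisfies*

$$\mathrm I(X_1,\dots,X_n;\Pi)\le2n(1+\delta b).$$

**Proof of Lemma 2.** Condition on $X_1,\dots,X_{i-1}$. Let $\nu_x$ be the law of $\Pi$ given $X_i=x$, and let $\bar\nu$ be the mixture of these laws. For $S_x=\{d\nu_x/d\bar\nu>2e^\varepsilon\}$, privacy gives

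$$\nu_x(S_x)\le e^\varepsilon\bar\nu(S_x)+\delta\le\nu_x(S_x)/2+\delta .$$

Thus $\nu_x(S_x)\le2\delta$. Also $d\nu_x/d\bar\nu\le1/\Pr[X_i=x]$. The $i$th term in the chain rule is therefore at most $\log(2e^\varepsilon)+2\delta\cdot b\log2\le2+2\delta b$. □

## 5. Convergence Analysis

Call $x\in W$ *$\zeta$-stationary* for $G$ if $\langle\nabla G(x),u-x\rangle\ge-\zeta$ for all $u\in W$. We measure progress by

$$\Delta(x)=\langle\nabla F(x),x-w^*\rangle=F(x)-F(w^*)+D_F(w^*,x).$$

**Lemma 3 (one epoch).** *If every $x_{t+1}$ is $\zeta$-stationary for $G_t$, then an epoch starting at $x_0$ ends at a point $w$ with*

$$\mathbb E\,\Delta(w)\le\Delta(x_0)/2+2\zeta/\tau .$$

**Lemma 4 (the inner solver).** *Suppose that (3) holds and that the estimates in Solve are within $\xi$. Put $\bar L=1+\Lambda+\lambda$.*

*(a) If $P(r_k>\Lambda)\le\lambda$, the whole epoch has at most $\lambda^{-1}P(r_k>\beta)\log(\Lambda/\beta)$ weight updates.*

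*(b) Every point returned by Solve is $\zeta$-stationary, where*

$$\zeta=\xi+18\bar L\left(\frac{4\bar L(63/64)^{J-1}+352J\xi}{\lambda}\right)^{1/2}.$$

Both lemmas are proved in Appendix A.

**Theorem 2.** *Let $p,\rho>0$, and suppose that Assumption 3 and one of Assumptions 1 and 2 hold. If $n\ge\mathrm{poly}(d,1/\alpha,1+\rho)\log(2K)/\varepsilon$, then an $(\varepsilon,0)$-private protocol solves the problem in*

$$O\!\left((1+\rho\kappa)^{\gamma}\log^4\frac{1+\rho}{\alpha}\right)$$

*rounds. This bound is independent of $K$ and $d$.*

**Proof of Theorem 2.** *Reductions.* Under Assumption 2, replace each loss by its Moreau envelope

$$\tilde\ell(w;z)=\min_{u\in W}\{\ell(u;z)+\|u-w\|^2/(2\alpha)\}.$$

On $W$ it is convex and $1/\alpha$-smooth, its gradient has norm at most $2/\alpha$, and $\ell-\alpha L_z^2/2\le\tilde\ell\le\ell$. It suffices to solve the problem for $\alpha\tilde\ell/2$, which satisfies Assumption 1, to accuracy $\alpha^2/4$.

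Under Assumption 1, it suffices to solve the problem for $(\ell+\alpha\|w\|^2/2)/2$ to accuracy $\alpha/4$. We may therefore assume that $\mu$ is of order $1/\kappa$, and we write $\alpha$ for the new accuracy.

*Parameters.* Put

$$I=\lceil\log_2(20/\alpha)\rceil,\qquad\bar\rho=10IC_p\rho,\qquad\mathcal L=\log((1+\rho)/\alpha).$$

Call a leader *good* if $\mathcal H_p(P\|P_k)\le10I\rho$. By Markov's inequality, all $I$ leaders are good with probability at least $0.9$. By Lemma 1, a good leader has $P(r_k>b)\le\bar\rho\,b^{-(p-1)_+}$ for $b\ge2$.

For $p\le1$, choose $\beta=\Lambda=2$ and $\lambda=\mu+\bar\rho$. Then $T=O(1+\sqrt{\bar\rho\kappa})$, and Lemma 4(a) shows that a good leader makes no updates.

For $p>1$, choose

$$\beta=2+(\rho\kappa)^{1/(p+2)},\qquad\lambda=\mu\beta^2,\qquad\Lambda=\beta+(\bar\rho/\mu)^{1/(p-1)} .$$

Then $T=\lceil4\beta\rceil$, and a good leader has $P(r_k>\Lambda)\le\mu\le\lambda$. Since $\rho\kappa\le\beta^{p+2}$, its number of updates is at most

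$$\frac{\bar\rho\,\beta^{1-p}\log\Lambda}{\mu\beta^2}=O(\beta\mathcal L^2).$$

In both cases, Lemma 4(b) gives $\zeta\le\alpha\tau/80$ with $J=O(\mathcal L)$ and $1/\xi$ polynomial in $(1+\rho)/\alpha$. Every pass either returns or updates the weights. There are therefore $O((1+\rho\kappa)^\gamma\mathcal L^3)$ passes, each taking $O(\mathcal L)$ rounds. We stop the run if it exceeds this bound.

*Implementation.* The leader obtains (3) by minimizing $\langle\nabla G(u_j),x\rangle+8D_M(x,u_j)$ over $W$. Projected gradient descent with step $1/(8\bar L)$ is a $(1-\lambda/\bar L)$-contraction for this problem. Gradient errors of size $e$ add at most $e/(8\lambda)$ to the distance from the minimizer. Hence polynomially many gradients of inverse-polynomial accuracy give (3).

The tests need only values and gradients at the points $u_j$. All queried functions are bounded by $\Lambda$, whatever the data are. Theorem 1 therefore applies with $Q=\mathrm{poly}(d,1/\alpha,1+\rho)$.

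*Accuracy.* Consider an ideal run in which inaccurate estimates are replaced by exact values and bad leaders return exact minimizers of $G_t$. It agrees with the real run with probability at least $0.8$. Since $\Delta(0)\le1$, Lemma 3 shows that its output satisfies

$$\mathbb E\,\Delta(w)\le2^{-I}+4\zeta/\tau\le\alpha/10 .$$

By Markov's inequality, the real run succeeds with probability at least $0.7$. □

For example, suppose that the clients have Gaussian features with identity covariance and means a bounded distance apart, and that they share a labeling rule. Then every $\mathcal H_p$ is bounded. Up to logarithms, the number of rounds is below any fixed positive power of $\kappa$, although the Hessians may differ by a constant.

## 6. Lower Bound Analysis

This section shows that the exponent in Theorem 2 cannot be improved.

**Theorem 3.** *Let $p>0$, $0<\rho\le1$, $K\ge2$ and $n\ge1$, and consider either Assumption 1 or Assumption 2. Put $N_0=n^2K^3\kappa^4$, and suppose that $d\ge\kappa^4$ and $\delta\le1/N_0$. Every $(\varepsilon,\delta)$-private protocol that solves all instances with $\max_{j,k}\mathcal H_p(P_j\|P_k)\le\rho$ uses at least*

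$$c\,\frac{(\rho\kappa)^\gamma}{(\log N_0)^{3/2}}-2$$

*rounds.*

By convexity of $\mathcal H_p$, these instances satisfy Assumption 3. The difficulty is that close clients share almost all of their information. We hide their few differences inside a large common random background.

### 6.1. The Hard Instances

For a protocol with $R$ rounds, set

$$s=\lceil\log_2N_0\rceil,\quad N=2^s,\quad B=12(R+2),\quad H=Bs,\quad q=\frac1{24H},\quad\theta=H^{-3/2}.$$

Two further parameters, $m\in(0,1]$ and $a\in\{1,H\}$, will satisfy

$$ma\kappa\ge2^{21}H^3.\tag{4}$$

In particular, $H^2\le2^{-21}\kappa$.

**The hidden path.** Take the complete binary tree of depth $H$, whose edges form $H$ layers. A vertex at depth $is$ is a *junction of level $i$*. Independently for each junction $v$ of level less than $B$, draw:

- a *pointer* $c_v$, uniform among its $N$ descendants at the next level;
- an *amplitude* $t_v$, which is uniform on $[0,1]$ with probability $1/(100B)$ and equals $1$ otherwise.

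The *route* of $v$ consists of the $s$ edges from $v$ to $c_v$. The hidden path starts at the root $v_0$ and follows $v_{i+1}=c_{v_i}$.

**The distributions.** Given an amplitude vector $\vartheta$, declare edges *present* independently. An edge on the route of $v$ is present with probability $q+\vartheta_v(1/2-q)$, and every other edge with probability $q$.

With probability $1-m$, a record is a null symbol. Otherwise it lists the present edges in $a$ layers: one uniformly random layer if $a=1$, and all layers if $a=H$.

Let $Z_k=\{0\le i<B:i\equiv k\bmod2\}$. Client $k$ uses the vector $\vartheta^k$ obtained from $t$ by setting the entries at $v_i$, $i\in Z_k$, to zero. Thus the clients agree everywhere off the hidden path.

**The loss.** Choose unit vectors $\varphi_x\in\mathbb R^d$, one for each vertex, with pairwise inner products at most $\theta^2/100$ in absolute value. Normalized random sign vectors show that this is possible when $d\ge10^5H^7$, which follows from (4) and $d\ge\kappa^4$.

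For an edge $e$ from a parent $x$ to its child $x'$, let $g_e(w)=\langle\varphi_x-\varphi_{x'},w\rangle$. For a vector $g$, define

$$\psi(g)=\max\{\langle b,g-\theta\mathbf 1\rangle-\|b\|^2/2:\ b\ge0,\ \|b\|\le\theta\}.$$

Let $\psi_h(w;z)$ be $\psi$ applied to the values $g_e(w)$ of the present edges in layer $h$. Set

$$\ell(w;z)=\frac1{24}\sum_{h\text{ listed in }z}\Big(\psi_h(w;z)-\frac{\theta}{6H}\langle\varphi_{v_0},w\rangle\Big)+\frac\mu2\|w\|^2.\tag{5}$$

The sum is empty for a null record. Under Assumption 2, take $\mu=0$ and multiply (5) by $1/(\theta\sqrt{ma})$. The loss does not depend on the pointers or amplitudes.

**Lemma 5 (solutions reveal the path).** *Under (4), the loss satisfies the relevant assumption. For every $w\in W$, the set $\mathcal V(w)=\{x:\langle\varphi_x,w\rangle\ge\theta\}$ has at most $8H^3$ elements. If $t_{v_i}=1$ for all $i<B$ and $F(w)-F(w^*)\le\alpha$, then $v_{R+2}\in\mathcal V(w)$.*

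**Lemma 6 (the path stays hidden).** *Under (4), the output of every $R$-round $(\varepsilon,\delta)$-private protocol with $\delta\le1/N_0$ satisfies $\Pr[v_{R+2}\in\mathcal V(\hat w)]\le0.02$.*

Appendices B and C contain the proofs. All amplitudes $t_{v_i}$ equal $1$ with probability at least $0.99$. The two lemmas therefore give, on average over the instances,

$$\Pr[F(\hat w)-F(w^*)\le\alpha]\le0.03.\tag{6}$$

### 6.2. Arbitrary Private Protocols

**Proof of Theorem 3.** We choose $a$ and $m$ according to the order.

*Case 1: $p>1$.* Take $a=1$ and $m=\min\{1,p-1\}\rho q^{p-1}$. Within one layer, the laws of two clients differ only in the bit of the path edge, whose probability lies in $[q,1/2]$. Their density ratio is therefore at most $1/q$, and it equals $1$ on the null record. Hence

$$\mathcal H_p(P_j\|P_k)\le mq^{1-p}/(p-1)\le\rho .$$

Condition (4) holds whenever $H^{p+2}\le c\rho\kappa$.

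*Case 2: $p<1$.* Take $a=H$ and $m=(1-p)\rho$. The common null record gives $\mathcal H_p(P_j\|P_k)\le m/(1-p)=\rho$. Condition (4) holds whenever $H^2\le c\rho\kappa$.

*Case 3: $p=1$.* Take $a=H$, $\eta=1/(100nK)$ and $m=\rho/\log(K/\eta)$. Replace each $P_k$ by $(1-\eta)P_k+\eta P$. This leaves $P$ and $F$ unchanged, and it changes the joint law of the data by at most $0.01$ in total variation. Pairwise density ratios are now at most $K/\eta$ and equal $1$ on the null record, so the KL divergences are at most $\rho$. Condition (4) holds whenever $H^2\le c\rho\kappa/\log N_0$.

If $R$ is below the stated bound, then $H=12(R+2)s$ satisfies (4) in each case. By (6), the success probability is at most $0.04$ on some instance. □

### 6.3. Methods That Use Only the Local Risks

Call a protocol *risk-based with budget $Q$* if client $k$ learns about the instance only through at most $Q$ queries for values or partial derivatives of $F_k$ on $W$. The protocol must succeed for arbitrary answers that are accurate to $1/Q$. Full-batch local training, drift correction and reweighting of the clients' updates all access the data in this way.

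**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, with $p>1$ and $\rho\le1$. A risk-based protocol with budget $\mathrm{poly}(d,1/\alpha)$ solves the problem in $O((1+\rho\kappa)^{1/(p+1)}\log^4(2/\alpha))$ rounds. If $d\ge\kappa^4$, every risk-based protocol with budget $Q$ that solves all such instances needs at least*

$$c\,\frac{(\rho\kappa)^{1/(p+1)}}{\log(QK\kappa)}-2$$

*rounds. This holds even for pure label skew with three labels and public label distributions.*

**Proof of Theorem 4.** For the upper bound, repeat the proof of Theorem 2 with

$$\Lambda=\beta=2+(\rho\kappa)^{1/(p+1)},\qquad\lambda=\mu+\bar\rho\beta^{1-p}.$$

Then $T=O(\beta\sqrt I)$. By Lemma 4(a), good leaders never update their weights. The tests can be omitted, and the protocol is risk-based.

For the lower bound, take $a=H$ and $m=\min\{1,p-1\}\rho q^{p-1}$. Condition (4) holds whenever $H^{p+1}\le c\rho\kappa$. We show that the resulting risks also arise from distributions satisfying Assumption 3.

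Let $\nu_{0,h}$ and $\nu_{1,h}$ be the laws of layer $h$ at even and odd clients. Each dominates $2q$ times the other. Hence

$$\nu'_{b,h}=\frac{(1-q)\nu_{b,h}-q\nu_{1-b,h}}{1-2q}$$

is a probability law, and $\nu_{b,h}=(1-q)\nu'_{b,h}+q\nu'_{1-b,h}$.

For $b\in\{0,1\}$, introduce a record $z_b$ whose loss is the average of (5) when layer $h$ has law $\nu'_{b,h}$. Give a client of parity $b$ the records null, $z_b$ and $z_{1-b}$ with probabilities $1-m$, $m(1-q)$ and $mq$. Regard these three records as three labels. The risks $F_k$ are unchanged, the label distributions do not depend on the hidden path, and all divergences are at most $mq^{1-p}/(p-1)\le\rho$.

A risk-based protocol must therefore succeed on the original risks. Theorem 1 turns it into a private protocol for the original instances, with $n=O(Q^5\log(2KQ))$ and success probability at least $2/3-0.1$. This contradicts (6) whenever (4) holds. □

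## 7. Discussion

Our results clarify the proposal in [2] in three ways:

(1) A Hellinger distance $h$ does control communication. The optimal rate is about $1+h\sqrt\kappa$, whereas Hessian similarity gives $1+\sqrt{h\kappa}$.

(2) No order $p\le1$ improves the exponent of $\kappa$. Such orders allow substantial pooled mass on records that a client never sees in a polynomial sample. This explains the jump in the exponent from $1/2$ to $1/3$ at KL.

(3) For $p>1$, reweighting whole client risks cannot reach the optimal rate, whereas reweighting records does.

The closest algorithms are the statistical preconditioners of [4,5]. In particular, [5] uses a multiplicative Hessian comparison for IID quadratic losses, and [6] uses randomly chosen clients for proximal steps. Our outer iteration combines the accelerated proximal point method [15] with damping by a second potential, studied in continuous time in [16]. The mirror inequality comes from relative smoothness [17], which cannot be accelerated in general [18]. The weight updates follow Winnow [19] and private multiplicative weights [20]. Online learning of curvature inside an accelerated method appears in [21], and Moreau smoothing is used for private FL in [9,10].

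The lower bound uses the alternating chain of [8], links with a flat zone as in [22], and exponentially many thresholded directions as in [23]. Pointer chasing was applied to local privacy in [24]. The use of Hellinger distance for nearly equal inputs goes back to [25]. Information bounds for private protocols appear in [26], and the comparison of Fisher and mutual information appears in [27]. The additional ingredient here is the common amplitude mask, which keeps a path hidden over many rounds while all density ratios remain bounded.

The results have three main limitations:

(1) The sample size in Theorem 2 is an unoptimized polynomial whose degree grows as $p\downarrow1$. Unlike [10], we do not attain the optimal statistical error.

(2) Records in the hard instances are exponentially long. Long records are unavoidable, because with short records, enough samples and unlimited computation a client could release private synthetic data in one round [20].

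(3) The nonsmooth lower bound uses the second-moment form of Assumption 2. We do not claim that it is tight under a uniform Lipschitz bound.

## 8. Conclusions

For convex losses in high dimension with polynomial sample sizes, private FL under a Hellinger divergence bound $\rho\le1$ takes $(1+\rho\kappa)^\gamma$ rounds, up to logarithms. The exponent is $1/2$ for orders $p\le1$ and $1/(p+2)$ for $p>1$. The main remaining question is whether these rates can be reached with the statistically optimal number of records.

## Appendix A

**Proof of Lemma 3.** Put $z_t=x_t+(x_t-x_{t-1})/\tau$. Then $z_0=x_0$ and

$$y_t-x_{t+1}=\frac{\tau}{1+\tau}(z_t-z_{t+1}).\tag{A1}$$

Stationarity says that, for all $u\in W$,

$$\langle\nabla F(x_{t+1}),x_{t+1}-u\rangle\le\beta\langle\nabla F_k(x_{t+1})-\nabla F_k(x_t),u-x_{t+1}\rangle+\lambda\langle y_t-x_{t+1},x_{t+1}-u\rangle+\zeta .$$

Taking $u=x_t$ and using the convexity of $F$ and $F_k$ gives

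$$F(x_{t+1})-F(x_t)\le\lambda\langle y_t-x_{t+1},x_{t+1}-x_t\rangle+\zeta.\tag{A2}$$

Taking $u=w^*$ and using (1) gives

$$\Delta(x_{t+1})\le\beta D_{F_k}(w^*,x_t)-\beta D_{F_k}(w^*,x_{t+1})+\lambda\langle y_t-x_{t+1},x_{t+1}-w^*\rangle+\zeta.\tag{A3}$$

Add $1/\tau$ times (A2) to (A3). By (A1), the inner products combine into

$$\frac{\lambda\tau}{1+\tau}\langle z_t-z_{t+1},z_{t+1}-w^*\rangle\le\frac{\lambda\tau}{2(1+\tau)}\big(\|z_t-w^*\|^2-\|z_{t+1}-w^*\|^2\big).$$

Sum over $t$. Since $\lambda\tau=\mu/\tau$ and $\frac\mu2\|x_0-w^*\|^2\le D_F(w^*,x_0)$, we obtain

$$\sum_{t=1}^T\Delta(x_t)\le\frac{\Delta(x_0)}\tau+\beta D_{F_k}(w^*,x_0)+\frac{2T\zeta}\tau .$$

The leader is drawn independently of $x_0$, so

$$\mathbb E_kD_{F_k}(w^*,x_0)=D_F(w^*,x_0)\le\Delta(x_0).$$

This is the step that removes all dependence on $K$. Dividing by $T\ge2(\beta+1/\tau)$ proves the lemma. □

**Proof of Lemma 4.** (a) Let $\nu=P+\beta P_k$ and $\omega^\circ=\min\{\Lambda,\max\{\beta,r_k\}\}$. For every $g$ with values in $[0,1]$,

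$$P_k[\omega^\circ g]\le\nu[g]\le2P_k[\omega^\circ g]+P(r_k>\Lambda)\le2P_k[\omega^\circ g]+\lambda.\tag{A4}$$

Use the potential

$$\Psi(\omega)=P_k[\omega^\circ\log(\omega^\circ/\omega)-\omega^\circ+\omega]\ge0 .$$

Initially $\Psi\le P(r_k>\beta)\log(\Lambda/\beta)$. Truncating $\omega$ at $\Lambda\ge\omega^\circ$ cannot increase $\Psi$.

Consider a pair that triggers an update. Write $g=g_{uv}$, $X=P_k[\omega^\circ g]$ and $Y=P_k[\omega g]$. Then

$$D_G(u,v)=\tfrac12\|u-v\|^2(\nu[g]+\lambda),\qquad D_M(u,v)=\tfrac12\|u-v\|^2(Y+\lambda).$$

An upward update implies $D_G>8D_M$, so (A4) gives $X>4Y+3\lambda$. Since $e^g-1\le2g$, the potential changes by at most $-X+2Y\le-3\lambda$.

A downward update implies $D_M>8D_G$, so $Y>8X+7\lambda$. Since $1-e^{-g}\ge g/2$, the potential changes by at most $X-Y/2\le-3\lambda$. This proves (a).

(b) Put $\Phi=8M$. When a pass returns, every pair of its iterates satisfies

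$$D_\Phi/64-3\xi\le D_G\le D_\Phi+18\xi .$$

Let $u$ be any iterate of the pass. By (3) and (1),

$$\begin{aligned}G(u_{j+1})&\le G(u)-D_G(u,u_j)+D_\Phi(u,u_j)-D_\Phi(u,u_{j+1})+19\xi\\&\le G(u)+\tfrac{63}{64}D_\Phi(u,u_j)-D_\Phi(u,u_{j+1})+22\xi .\end{aligned}$$

Taking $u=u_j$ shows that $G$ increases by at most $22\xi$ per step. Taking $u=u_J$ then gives

$$D_\Phi(u_J,u_{j+1})\le\tfrac{63}{64}D_\Phi(u_J,u_j)+22J\xi .$$

Both $G$ and $M$ are $\bar L$-smooth, so $D_\Phi(u_J,u_0)\le16\bar L$. Therefore

$$4\lambda\|u_J-u_{J-1}\|^2\le D_\Phi(u_J,u_{J-1})\le16\bar L(63/64)^{J-1}+1408J\xi .$$

Finally, (3) with $j=J-1$ gives $\langle\nabla G(u_J),u-u_J\rangle\ge-\xi-18\bar L\|u_J-u_{J-1}\|$ for all $u\in W$. □

## Appendix B

**Proof of Lemma 5.** *Regularity.* By Gershgorin's theorem, any set of at most $100/\theta^2$ vectors $\varphi_x$ has a Gram matrix of norm at most $2$. Hence, for $w\in W$, at most $8/\theta^2=8H^3$ vertices satisfy $|\langle\varphi_x,w\rangle|\ge\theta/2$. This bounds $|\mathcal V(w)|$.

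Call an edge *active* if $g_e(w)\ge\theta$. Each active edge touches one of the vertices just counted, so the active edges have at most $32/\theta^2$ endpoints. Degrees are at most three, so the linear map $w'\mapsto(g_e(w'))_{e\text{ active}}$ has squared norm at most $12$.

The function $\psi$ is convex, $1$-smooth and $\theta$-Lipschitz, and it depends only on $(g-\theta\mathbf 1)_+$. Inactive edges can therefore be ignored near $w$. It follows that the first term of (5) is $1/2$-smooth on $W$, with gradient norm at most

$$(\sqrt{12a}\,\theta+\theta/6)/24\le\theta\sqrt a/6 .$$

Since (4) forces $\mu\le1/2$, Assumption 1 holds. After the rescaling, nonnull records have $L_z\le1/\sqrt m$ and null records have $L_z=0$, so Assumption 2 holds.

*The gap.* We first use the unscaled loss. With $\sigma=ma/(24H)$,

$$F(w)=\sigma\Big(\sum_{h=1}^H\mathbb E\,\psi_h(w)-\frac\theta6\langle\varphi_{v_0},w\rangle\Big)+\frac\mu2\|w\|^2,$$

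where the expectation averages over clients and presence bits. The definition of $\psi$ gives, for every coordinate $e$,

$$\theta(g_e-3\theta/2)_+\le\psi(g)\le\theta\|(g-\theta\mathbf 1)_+\|.\tag{A5}$$

Let $x_0,\dots,x_H$ be the vertices of the hidden path, so that $v_{R+2}=x_{H/12}$. Each path edge has probability $1/2$ at $\lfloor K/2\rfloor\ge K/3$ or more clients. Its average probability is therefore at least $1/6$. If $v_{R+2}\notin\mathcal V(w)$, summing (A5) over the first $H/12$ path edges gives

$$F(w)\ge-\frac{\sigma\theta^2}6\Big(1+\frac H8\Big).\tag{A6}$$

Now take $w^\circ=\frac\theta2\sum_h(H-h)\varphi_{x_h}$. The Gram bound gives $\|w^\circ\|^2\le1/2$. Up to an error of $\theta/8$, the value $\langle\varphi_x,w^\circ\rangle$ is $\theta(H-h)/2$ at $x=x_h$ and zero off the path.

Thus the only edge that can be active in a layer is the one that leaves the path. It is present with probability $q$, and (A5) gives $\mathbb E\psi_h(w^\circ)\le q\theta^2H/2$. Therefore

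$$F(w^\circ)\le\frac{\sigma\theta^2}6\Big(\frac H8-\frac H2+\frac18\Big)+\frac\mu4 .$$

Combining this with (A6) and $H\ge9$ yields

$$F(w)-F(w^\circ)\ge\frac{ma}{1152H^3}-\frac\mu4 .$$

By (4), this exceeds $\alpha$ under Assumption 1. Under Assumption 2, the rescaled gap is at least $\sqrt{ma/H^3}/1152$, which also exceeds $\alpha$. □

## Appendix C

**Proof of Lemma 6.** *Likelihoods.* Regard each record as a function of independent latent variables: the null flag, the layer and the presence bits of all edges. Fix the pointers. If the clients use amplitude vectors $\vartheta_1,\dots,\vartheta_K$, the first $r$ rounds have density

$$\prod_kA_k^r(\vartheta_k),$$

where $A_k^r$ is the likelihood of client $k$'s messages, averaged over its data. We suppress the transcript from the notation.

A dominating measure is obtained by averaging each message kernel over the finitely many datasets. The PS's kernels are included in this measure. Since edge probabilities lie in $[q,1/2]$, each $A_k^r$ is either identically zero or positive and smooth in the amplitudes. We discard transcripts of the first kind.

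*Hybrid experiments.* For $0\le i<B$, let $\vartheta^k_i$ be $t$ with zeros at the junctions $v_h$, $h\in(Z_k\cap[0,i))\cup\{i\}$. In *experiment $i$*, every client $k$ uses $\vartheta^k_i$. All clients then have amplitude zero at $v_i$, and nothing below $v_i$ is modified. The data laws in experiment $i$ consequently do not depend on $c_{v_i}$.

For $j\in\{i+1,i+2\}$ with $j<B$, let $\vartheta^k_{ij}(u)$ be $\vartheta^k_i$ with its entry at $v_j$ replaced by $u\in[0,1]$. This segment contains $\vartheta^k_i$. If $i\in Z_k$, it also contains $\vartheta^k_j$, at $u=0$.

For $0\le r\le R$, let $\Gamma_k^r$ consist of the segments whose index $i$ is at least the unique element of $Z_k\cap\{r,r+1\}$. By the preceding observations, $\Gamma_k^r$ is connected and contains the true vector $\vartheta^k=\vartheta^k_{\max Z_k}$. It has at most $2B$ segments, including all those with $i\ge r+1$. Define

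$$V_k^r=\sum_{(i,j)\in\Gamma_k^r}\int_0^1\Big|\partial_u\sqrt{A_k^r(\vartheta^k_{ij}(u))}\Big|\,du .$$

Let $E_r$ be the event that $V_k^r\le\frac1{4K}\sqrt{A_k^r(\vartheta^k)}$ for every $k$. The event $E_0$ always holds. Connectedness and $(1-\frac1{4K})^{2K}\ge\frac12$ show that, on $E_r$,

$$\prod_{l\in S}A_l^r(\vartheta^l)\le2\prod_{l\in S}A_l^r(\tilde\vartheta^l)\tag{A7}$$

for every set $S$ of clients and all points $\tilde\vartheta^l$ of $\Gamma_l^r$.

*Fisher information.* Fix $k,r,i,j$, and work in experiment $i$. Let $\Pi'$ consist of the first $r$ rounds and client $k$'s next message. Condition on $t$ and on all pointers except $c_{v_i}$. Then $v_j$ is uniform on a set $U$ of $N$ junctions.

For $v\in U$, let $S_v$ be the score of client $k$'s latent data with respect to its amplitude at $v$. The Fisher information of $\Pi'$ about that amplitude is

$$\mathcal I_v=\mathbb E\big[(\mathbb E[S_v\mid\Pi'])^2\big],$$

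which does not depend on $c_{v_i}$.

The scores are independent. Each is a sum of $ns$ independent centered terms of range at most $1/q$. By Hoeffding's lemma, for all real numbers $b_v$,

$$\log\mathbb E\exp\Big(\sum_vb_vS_v\Big)\le\frac{ns}{8q^2}\sum_vb_v^2 .$$

Let $X$ collect client $k$'s bits on the routes of $U$, which gives $Ns$ bits per record. Apply the Donsker–Varadhan inequality to the law of $X$ given $\Pi'$, optimize over the $b_v$, and average. Together with Lemma 2, this gives

$$\frac1N\sum_{v\in U}\mathcal I_v\le\frac{ns}{2q^2N}\,\mathrm I(X;\Pi')\le\frac{n^2s}{q^2}\Big(\frac1N+\delta s\Big)\le\frac{2n^2s^2}{q^2N_0}=:\bar{\mathcal I}.$$

Using $\vartheta^l_{ij}(u)$ at every client $l$ is the same as running experiment $i$ with $t_{v_j}=u$. The uniform law is at most $100B$ times the prior of $t_{v_j}$, and $(\partial\sqrt A)^2=(\partial A)^2/(4A)$. Averaging over pointers and amplitudes therefore gives

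$$\mathbb E\int_0^1\!\!\int\Big(\partial_u\sqrt{A_k^{r+1}(\vartheta^k_{ij}(u))}\Big)^2\prod_{l\ne k}A_l^r(\vartheta^l_{ij}(u))\,d\Pi'\,du\le25B\bar{\mathcal I}.\tag{A8}$$

*One round.* In the true experiment, $\Pi'$ has density $A_k^{r+1}(\vartheta^k)\prod_{l\ne k}A_l^r(\vartheta^l)$. The probability that $E_r$ holds and client $k$ violates $E_{r+1}$ is thus at most

$$16K^2\,\mathbb E\int\mathbf 1_{E_r}\,(V_k^{r+1})^2\prod_{l\ne k}A_l^r(\vartheta^l)\,d\Pi' .$$

Apply the Cauchy–Schwarz inequality to the at most $2B$ integrals in $V_k^{r+1}$. Each segment that occurs has $i\ge r+1$, so the corresponding segment belongs to every $\Gamma_l^r$. We may therefore use (A7) to replace each $\vartheta^l$ by $\vartheta^l_{ij}(u)$, and then apply (A8). The probability is at most

$$16K^2\cdot(2B)^2\cdot2\cdot25B\bar{\mathcal I}=3200K^2B^3\bar{\mathcal I}.$$

Summing over clients and rounds, and using $H^2\le2^{-21}\kappa$, gives

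$$\Pr[E_R^c]\le3200K^3B^4\bar{\mathcal I}\le\frac{4\cdot10^6H^6}{\kappa^4}<0.01 .$$

*The output.* On $E_R$, inequality (A7) bounds the true density of the transcript by twice its density in experiment $R+1$. In that experiment, condition on everything except $c_{v_{R+1}}$. Then $v_{R+2}$ is uniform on $N$ junctions and independent of the output. Hence

$$\Pr[v_{R+2}\in\mathcal V(\hat w)]\le0.01+\frac{16H^3}N\le0.02 .\qquad\square$$
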